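\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Maximum Correlation of B-Spline Copulas: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dou, Kuriki, Lin and Richards computed the maximum correlation of the
B-spline copulas with equally spaced knots, and deduced that the maximizing
copula tends to the Fr\'echet--Hoeffding upper bound. We give a short proof
that starts from the recursion defining the B-splines and quotes nothing from
spline theory. A telescoping sum shows that, for arbitrary knots, one minus
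the maximum correlation is a normalized sum of cubes of knot differences.
Convergence to the upper bound follows from the supports alone, also for the
unequally spaced knots for which those authors conjectured it. Their total
positivity theorems and their moment formula are recovered from the one lemma
that the main proof uses.

\medskip\noindent
\textbf{Keywords} B-spline copula $\cdot$ Fr\'echet--Hoeffding upper bound
$\cdot$ Knot insertion $\cdot$ Spearman's rho $\cdot$ Stirling number of the
second kind $\cdot$ Total positivity
\end{abstract}

\section{Introduction: A review of the B-spline copulas}

The B-spline copulas were introduced by Dou, Kuriki, Lin and Richards
\cite{DKLR} as an extension of the Bernstein copulas that underlie Baker's
distributions \cite{Baker}. The case of degree one had been considered by
Shen, et al.\ \cite{Shen}.

The construction is as follows. Fix integers $d\ge0$ and $m\ge1$, and knots
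\begin{equation}\label{knots}
 \cdots=t_{-1}=t_0=0<t_1<\cdots<t_{m-1}<1=t_m=t_{m+1}=\cdots .
\end{equation}
The B-splines are defined by $N_i^0=\1_{[t_i,t_{i+1})}$ and, for $d\ge1$,
\begin{equation}\label{rec}
 N_i^d(t)=\frac{t-t_i}{t_{i+d}-t_i}\,N_i^{d-1}(t)
 +\frac{t_{i+d+1}-t}{t_{i+d+1}-t_{i+1}}\,N_{i+1}^{d-1}(t),
\end{equation}
where a term with zero denominator is omitted. Values at $t=1$ are taken to
be left limits. By induction, $N_i^d$ is nonnegative, vanishes outside
$[t_i,t_{i+d+1}]$, and is identically zero if $t_i=t_{i+d+1}$. Also
$\sum_iN_i^d=1$ on $[0,1]$, because each nonzero $N_j^{d-1}$ enters this sum
with two coefficients that add up to one.

For the $n=m+d$ indices $i=-d,\dots,m-1$, put
\[
 q_i=\int_0^1N_i^d(t)\,\dd t,\qquad \phi_i=N_i^d/q_i,\qquad
 \Phi_i(u)=\int_0^u\phi_i(t)\,\dd t .
\]
(We shall see in (\ref{qmu}) that $q_i>0$.) Let $R=(r_{ij})$ be a nonnegative
matrix whose $i$th row and $i$th column both sum to $q_i$. Since
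$\sum_iq_i\phi_i=1$, the distribution function
\begin{equation}\label{C}
 C(u,v;R)=\sum_{i,j}r_{ij}\,\Phi_i(u)\,\Phi_j(v)
\end{equation}
has uniform marginals; it is the \emph{B-spline copula}. The choice
$R=Q:=\operatorname{diag}(q_i)$ gives the copula and density
\begin{equation}\label{Cstar}
 C^*(u,v)=\sum_iq_i\,\Phi_i(u)\Phi_i(v),\qquad
 c^*(u,v)=\sum_iq_i\,\phi_i(u)\phi_i(v).
\end{equation}
We write $\rho^*$ for the correlation of a pair $(U,V)\sim C^*$.

The main result of \cite{DKLR} (Theorems 1, 4 and 5 there) has three parts:
\begin{itemize}
\item[(i)] The correlation of (\ref{C}) is largest at $R=Q$.
\item[(ii)] If $t_i=i/m$ for $0\le i\le m$, and $m\ge d$, then
\begin{equation}\label{main}
 \rho^*=1-\frac{d+1}{m^2}+\frac{d(d+3)(2d+3)}{5(d+2)\,m^3}.
\end{equation}
\item[(iii)] For these knots and fixed $d$, $C^*(u,v)$ tends to the
Fr\'echet--Hoeffding upper bound $\min\{u,v\}$ as $m\to\infty$.
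\end{itemize}
Conjecture 1 of \cite{DKLR} asserts that $\rho^*\to1$ and
$C^*(u,v)\to\min\{u,v\}$ for any knots whose mesh
$\Delta=\max_i(t_{i+1}-t_i)$ tends to zero.

The only earlier proof of (i)--(iii) that we know is the original one. It
obtains (i) from the total positivity of B-splines, the
Hardy--Littlewood--P\'olya theorem on majorization and Hoeffding's covariance
formula. For (ii) it finds all moments of the B-splines, by an induction in
three cases with Stirling number identities, and then sums over the interior
and boundary splines. Part (iii) is deduced from (ii).

Here (i) is reduced to a sum of squares, and (iii), together with the
conjecture, to the inequality $|U-V|\le(d+1)\Delta$. For (ii) we need only
the integral and the mean of a B-spline. These are classical
\cite{CS,Neuman}, but we derive them from (\ref{rec}) by one differentiation.
A telescoping sum then evaluates $\rho^*$ for all knots at once, with no
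distinction between interior and boundary splines. We have not found the
resulting formula (\ref{cubes}) in the literature for general $d$ and $m$.

Section \ref{sec:density} contains the proof of (i) and the lemma on
B-splines, and Section \ref{sec:range} completes the proof of the main result.
The last two sections are not needed for it. They show that the same lemma
yields the total positivity of $C^*$ and $c^*$ (Section \ref{sec:tp}) and the
moment formula of \cite{DKLR} (Section \ref{sec:moment}).

\section{B-spline densities}\label{sec:density}

Part (i) does not depend on splines or on total positivity. Write
$\mu_i=\int_0^1t\,\phi_i(t)\,\dd t$.

\begin{theorem}\label{thm:max}
Let $\phi_i$ be finitely many probability densities on $[0,1]$, and let
$q_i\ge0$ satisfy $\sum_iq_i\phi_i=1$. The correlation of the copula
(\ref{C}) is largest at $R=Q$, where it equals
\begin{equation}\label{rho}
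 \rho^*=12\sum_iq_i\mu_i^2-3 .
\end{equation}
\end{theorem}

\begin{proof}
The marginals are uniform, so the correlation is $12E[UV]-3$. By the row and
column sums of $R$,
\[
 E[UV]=\sum_{i,j}r_{ij}\mu_i\mu_j
 =\sum_iq_i\mu_i^2-\frac12\sum_{i,j}r_{ij}(\mu_i-\mu_j)^2 .
\]
The last sum is nonnegative, and it vanishes for $R=Q$.
\end{proof}

To find $q_i$ and $\mu_i$, let $(t_i)_{i\in\mathbb Z}$ be any nondecreasing
real sequence, and define $N_i^d$ by (\ref{rec}). Put
\[
 \nu_i^d(\dd t)=\frac{d+1}{t_{i+d+1}-t_i}\,N_i^d(t)\,\dd t
 \qquad\text{if } t_i<t_{i+d+1},
\]
and let $\nu_i^d$ be the unit mass at $t_i$ otherwise.

\begin{lemma}\label{lem:transform}
For $z>t_{i+d+1}$,
\begin{equation}\label{transform}
 \int\frac{\nu_i^d(\dd t)}{(z-t)^{d+2}}=\prod_{j=i}^{i+d+1}\frac1{z-t_j}.
\end{equation}
\end{lemma}

\begin{proof}
Write $a=t_i$ and $b=t_{i+d+1}$. The claim is trivial if $a=b$, and is an
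elementary integral if $d=0$. Suppose that $a<b$ and $d\ge1$, and use
induction on $d$. With $\lambda_a=\nu_i^{d-1}$ and
$\lambda_b=\nu_{i+1}^{d-1}$, the recursion (\ref{rec}) reads
\begin{equation}\label{rec2}
 d\cdot N_i^d(t)\,\dd t=(t-a)\,\lambda_a(\dd t)-(t-b)\,\lambda_b(\dd t).
\end{equation}
This includes the case of an omitted term, since $(t-x)\lambda_x(\dd t)=0$
when $\lambda_x$ is the unit mass at $x$. Let
$G(z)=\prod_{j=i+1}^{i+d}(z-t_j)^{-1}$. For both $x=a$ and $x=b$, the
induction hypothesis and its derivative in $z$ give
\[
 G(z)=\int\frac{z-x}{(z-t)^{d+1}}\,\lambda_x(\dd t),\qquad
 -G'(z)=\frac{d\cdot G(z)}{z-x}
 +(d+1)\int\frac{t-x}{(z-t)^{d+2}}\,\lambda_x(\dd t).
\]
Equating the two expressions for $G'$ and using (\ref{rec2}), we get
\[
 (d+1)\int\frac{N_i^d(t)\,\dd t}{(z-t)^{d+2}}
 =\frac{G(z)}{z-b}-\frac{G(z)}{z-a}=\frac{(b-a)\,G(z)}{(z-a)(z-b)} . \qedhere
\]
\end{proof}

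Multiplying (\ref{transform}) by $z^{d+2}$ and expanding in $w=1/z$, we have,
for small $w>0$,
\begin{equation}\label{gf}
 \sum_{h\ge0}\binom{h+d+1}{d+1}w^h\int t^h\,\nu_i^d(\dd t)
 =\prod_{j=i}^{i+d+1}\frac1{1-t_jw}.
\end{equation}
The constant term shows that $\nu_i^d$ has mass one, and the coefficient of
$w$ gives its mean. Thus, for the knots (\ref{knots}) and $-d\le i<m$, the
measure $\nu_i^d$ has density $\phi_i$, and
\begin{equation}\label{qmu}
 q_i=\frac{t_{i+d+1}-t_i}{d+1},\qquad
 \mu_i=\frac{t_i+t_{i+1}+\cdots+t_{i+d+1}}{d+2}.
\end{equation}

\begin{remark}
The identity (\ref{transform}) is classical. It is the representation of a
divided difference as an integral against a B-spline, as in Curry and
Schoenberg \cite{CS}, applied to $t\mapsto1/(z-t)$. See Carlson
\cite{Carlson} and Faraut and Fourati \cite{FF} for its place in the theory of
Dirichlet averages and Markov--Krein transforms, and de Boor and Pinkus
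\cite{dBP} for the early work of Chakalov and Popoviciu on divided differences
and B-spline recursions.
\end{remark}

\section{The copula $C^*$: Correlation and the upper bound}\label{sec:range}

From here on, sums of knot differences run over all $i\in\mathbb Z$. Only
finitely many of their terms are nonzero.

\begin{theorem}\label{thm:cubes}
For every $d\ge0$ and all knots (\ref{knots}),
\begin{equation}\label{cubes}
 \rho^*=1-\frac{4}{(d+1)(d+2)^2}\sum_{k=1}^{d+1}D_k,\qquad
 D_k=\sum_i(t_{i+k}-t_i)^3 .
\end{equation}
In particular, (\ref{main}) holds for equally spaced knots with $m\ge d$.
\end{theorem}

\begin{proof}
Let $A_k=\sum_i(t_{i+k}-t_i)(t_i+\cdots+t_{i+k})^2$, so that $A_0=0$. By
(\ref{rho}) and (\ref{qmu}),
\begin{equation}\label{rhoA}
 \rho^*=\frac{12A_{d+1}}{(d+1)(d+2)^2}-3 .
\end{equation}
Fix $k\ge1$ and put $s_i=t_i+\cdots+t_{i+k-1}$. In the polynomial identity
\[
 3(b-a)(a+s+b)^2+(b-a)^3=3b(s+b)^2-3a(a+s)^2+b^3-a^3,
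\]
take $a=t_i$, $b=t_{i+k}$ and $s=s_i-t_i$, so that $a+s=s_i$ and
$s+b=s_{i+1}$. The right side becomes
\[
 3(t_{i+k-1}-t_i)s_i^2+W_{i+1}-W_i,\qquad
 W_i=3t_{i+k-1}s_i^2+t_i^3+\cdots+t_{i+k-1}^3 .
\]
Now $W_i=0$ for $i\le1-k$, and $W_i=3k^2+k$ for $i\ge m$. Summing over $i$
therefore gives
\[
 3A_k+D_k=3A_{k-1}+3k^2+k .
\]
Since $3k^2+k=k(k+1)^2-(k-1)k^2$, it follows that
$3A_{d+1}+\sum_{k=1}^{d+1}D_k=(d+1)(d+2)^2$. With (\ref{rhoA}), this proves
(\ref{cubes}).

For equally spaced knots and $k\le m+1$, the nonzero values of
$m(t_{i+k}-t_i)$ are $1,\dots,k-1$, each taken twice, and $k$, taken $m-k+1$
times. Hence
\begin{equation}\label{Dk}
 m^3D_k=\tfrac12k^2(k-1)^2+(m-k+1)k^3=mk^3-\tfrac12k^2(k^2-1).
\end{equation}
If $m\ge d$, this applies to every $k$ in (\ref{cubes}), and (\ref{main})
follows from
\[
 \sum_{k=1}^{d+1}k^3=\frac{(d+1)^2(d+2)^2}{4},\qquad
 \sum_{k=1}^{d+1}k^2(k^2-1)=\frac{d(d+1)(d+2)(d+3)(2d+3)}{10}. \qedhere
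\]
\end{proof}

The next result contains part (iii) and Conjecture 1 of \cite{DKLR}. Its
proof does not use Theorem~\ref{thm:cubes}.

\begin{theorem}\label{thm:FH}
For all knots (\ref{knots}) and all $u,v\in[0,1]$,
\[
 0\le\min\{u,v\}-C^*(u,v)\le(d+1)\Delta .
\]
If $d$ is fixed and $\Delta\to0$, then $C^*(u,v)\to\min\{u,v\}$ uniformly and
$\rho^*\to1$.
\end{theorem}

\begin{proof}
Let $\delta=(d+1)\Delta$ and $(U,V)\sim C^*$. Each $\phi_i$ vanishes outside
an interval of length at most $\delta$, so $|U-V|\le\delta$ almost surely, by
(\ref{Cstar}). For $u\le v$,
\[
 u-C^*(u,v)=\Pr(U\le u,\ V>v)\le\Pr(u-\delta<U\le u)\le\delta,
\]
and the case $v\le u$ is symmetric. Finally,
$1-\rho^*=6E[(U-V)^2]\le6\delta^2$.
\end{proof}

This completes the proof of (i)--(iii). We add two illustrations of
(\ref{cubes}).

\begin{example}
For $d=0$ we get $\rho^*=1-\sum_i(t_{i+1}-t_i)^3$, a case of the known formula
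for ordinal sums (see, e.g., \cite{KS}). In the Bernstein case $m=1$, we have
$D_k=k$ and $\rho^*=1-2/(d+2)$. Equally spaced knots with $m<d$, which are
excluded from (ii), are covered as well: for $k\ge m$, one interchanges $k$
and $m$ on the right side of (\ref{Dk}). For instance, $m=2$ gives
$D_k=k-\frac34$, and then $d=3$ gives $\rho^*=1-4\cdot7/100=0.72$. This agrees
with the value computed separately in \cite[Table 1]{DKLR}.
\end{example}

\begin{corollary}
For every $d\ge0$ and all knots (\ref{knots}),
\[
 \frac{2\Delta^3}{d+2}\le1-\rho^*\le
 \min\Bigl\{(d+1)\Delta^2,\ \frac2{d+2}\Bigr\}.
\]
Consequently, when both the degree and the knots vary, $\rho^*\to1$ if and
only if $\Delta/(d+2)\to0$.
\end{corollary}

\begin{proof}
The differences $t_{i+k}-t_i$ add up to $k$, none exceeds $\min\{k\Delta,1\}$,
and at least $k$ of them are at least $\Delta$. So
$k\Delta^3\le D_k\le\min\{k^3\Delta^2,k\}$, and (\ref{cubes}) gives the
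bounds. Put $\varepsilon=\Delta/(d+2)$. The lower bound is at least
$2\varepsilon^3$. Multiplying the first upper bound by the square of the
second gives $(1-\rho^*)^3\le4\varepsilon$.
\end{proof}

\section{The copula $C^*$: Total positivity}\label{sec:tp}

A kernel $K$ is TP$_\infty$ if $\det(K(x_\alpha,y_\beta))\ge0$ for all $r\ge1$,
$x_1<\cdots<x_r$ and $y_1<\cdots<y_r$. The following statement contains
Theorems 6 and 7 of \cite{DKLR}, where the total positivity of the B-splines
is quoted. We prove what is needed of it by the method of de Boor and DeVore
\cite{dBD}, which rests on Boehm's knot insertion formula \cite{Boehm}. The
method is theirs; Lemma \ref{lem:transform} merely turns the insertion formula
into a partial fraction identity.

\begin{theorem}\label{thm:tp}
For every $d\ge0$ and all knots (\ref{knots}), $C^*$ and $c^*$ are
TP$_\infty$. The same holds for any densities as in Theorem \ref{thm:max} for
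which $\phi_i(t)$ is TP$_\infty$ in $(i,t)$.
\end{theorem}

For intervals, $I<J$ means that every point of $I$ is smaller than every point
of $J$. We abbreviate $\nu_i^d$ to $\nu_i$.

\begin{lemma}\label{lem:tp}
If $i_1<\cdots<i_r$, and $I_1<\cdots<I_r$ are intervals in $[0,1]$, then
$\det(\nu_{i_\alpha}(I_\beta))\ge0$.
\end{lemma}

\begin{proof}
Insert a knot $\tau\in[t_\ell,t_{\ell+1}]$ with index $\ell+1$, shifting the
later indices by one, and call the new measures $\nu'_i$. Then $\nu_i=\nu_i'$
if $i+d+1\le\ell$, and $\nu_i=\nu'_{i+1}$ if $i>\ell$. Otherwise
$t_i\le\tau\le t_{i+d+1}$, so for some $\theta_i\in[0,1]$,
\[
 z-\tau=\theta_i(z-t_{i+d+1})+(1-\theta_i)(z-t_i).
\]
Divide by $(z-\tau)\prod_{j=i}^{i+d+1}(z-t_j)$ and apply Lemma
\ref{lem:transform}. The integral in (\ref{transform}) determines all moments,
and hence determines a compactly supported measure. Thus in every case
\[
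 \nu_i=\theta_i\nu'_i+(1-\theta_i)\nu'_{i+1},\qquad0\le\theta_i\le1 .
\]
Expand the determinant by linearity in the rows and discard the terms with a
repeated row. What remains is a nonnegative combination of determinants of the
same form for the new knots.

We may therefore assume that every endpoint of every $I_\beta$ occurs at least
$d+1$ times as a knot. Then no endpoint lies in an open interval
$(t_i,t_{i+d+1})$, since that interval contains at most $d$ knots. So
$\nu_i(I_\beta)=\1_{I_\beta}(x_i)$, where $x_i=(t_i+t_{i+d+1})/2$ is
nondecreasing in $i$. Only the identity permutation can now contribute to the
determinant, which is therefore $0$ or $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tp}]
Let $(U,V)\sim C^*$, so that
$\Pr(U\in I,V\in J)=\sum_iq_i\nu_i(I)\nu_i(J)$. By Lemma \ref{lem:tp} and the
Binet--Cauchy formula for matrices,
\begin{equation}\label{rect}
 \det\bigl(\Pr(U\in I_\alpha,\,V\in J_\beta)\bigr)\ge0
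\end{equation}
whenever $I_1<\cdots<I_r$ and $J_1<\cdots<J_r$. Given $u_1<\cdots<u_r$, take
$I_1=[0,u_1]$ and $I_\alpha=(u_{\alpha-1},u_\alpha]$ for $\alpha>1$, and form
$J_\beta$ likewise from $v_1<\cdots<v_r$. Replacing the rows, and then the
columns, by their partial sums leaves the determinant unchanged and produces
the matrix $(C^*(u_\alpha,v_\beta))$. For $c^*$, take instead intervals of
length $\varepsilon$ to the right of the given points (to the left of the
point $1$), divide (\ref{rect}) by $\varepsilon^{2r}$, and let
$\varepsilon\to0$.

For a general system with $\phi_i(t)$ TP$_\infty$, the Binet--Cauchy formula
applies directly to $c^*$. Integrating $\det(c^*(x_\alpha,y_\beta))\ge0$ over
$x_\alpha\in I_\alpha$ and $y_\beta\in J_\beta$ gives (\ref{rect}), and hence
the claim for $C^*$.
\end{proof}

\section{Moments of the B-spline functions on the half-line}\label{sec:moment}

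Finally, let $t_i=\max\{i,0\}$, and put
$\gamma_i^d(h)=\int_0^\infty t^hN_i^d(t)\,\dd t$ for integers $h\ge0$. The
Stirling numbers of the second kind satisfy
\begin{equation}\label{stirling}
 \sum_{h\ge0}S(h+k,k)\,w^h=\prod_{j=1}^k\frac1{1-jw},
\end{equation}
as follows by induction on $k$ from their recurrence
$S(p+1,k)=kS(p,k)+S(p,k-1)$. Comparing (\ref{stirling}) with (\ref{gf}) gives
Theorem 8 of \cite{DKLR}, whose case $i=0$ goes back to Neuman \cite{Neuman}.

\begin{theorem}
We have $\gamma_i^d(h)=0$ for $i<-d$, and
\[
 \gamma_i^d(h)=
 \begin{cases}
 \displaystyle\frac{i+d+1}{d+1}\binom{h+d+1}{d+1}^{-1}S(h+i+d+1,\,i+d+1),
 &-d\le i\le0,\\[12pt]
 \displaystyle\sum_{\ell=0}^h\binom h\ell i^\ell
 \binom{h-\ell+d+1}{d+1}^{-1}S(h-\ell+d+1,\,d+1),&i\ge0,
 \end{cases}
\]
where $0^0=1$.
\end{theorem}

\begin{proof}
If $i<-d$, then $N_i^d=0$. If $-d\le i\le0$, the nonzero knots among
$t_i,\dots,t_{i+d+1}$ are $1,\dots,k$, where $k=i+d+1$. So the right sides of
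(\ref{gf}) and (\ref{stirling}) agree, while
$N_i^d(t)\,\dd t=\frac k{d+1}\nu_i^d(\dd t)$. This is the first formula. If
$i\ge0$, then $N_i^d(t)=N_0^d(t-i)$ by (\ref{rec}), and hence
$\gamma_i^d(h)=\sum_\ell\binom h\ell i^\ell\gamma_0^d(h-\ell)$. This is the
second.
\end{proof}

\end{document}
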